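# Stability of $K$-Means Clustering Without a Unique Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact $K$-means on $n$ i.i.d. samples from a fixed distribution with bounded support in $\mathbb R^m$. It is widely held that the clustering is stable under complete changes of the data if and only if the population objective has a unique minimizer, and this is a theorem for finite supports. We prove that it is true on the line and false for every $m\ge2$ and $K\ge2$: there is a countably supported distribution with exactly two optimal clusterings, one of which is selected with probability tending to one. We then show that uniqueness is characterized by the *rate* of stability, with no regularity assumptions. If the minimizer is unique, two independent clusterings differ by any fixed amount with exponentially small probability. If it is not, they differ by some fixed amount with probability at least an inverse power of $n$, and their expected distance is of larger order than $n^{-1/2}$. Examples in high dimension show that the power can be arbitrarily large and that the exponent $1/2$ cannot be lowered.

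## 1 Introduction

A common way to judge a clustering is to repeat it. One runs the algorithm on several samples and trusts the result, or the chosen number of clusters, if the runs agree [1, 2]. As there is no ground truth to check against, it is important to know what such agreement says about the distribution.

For $K$-means with exact minimization there is an accepted answer: agreement in the limit means that the population objective has a unique minimizer. That uniqueness implies stability follows from Pollard's consistency theorem [3]. For the converse, Ben-David, von Luxburg and Pál [4] proved instability when the minimizers are exchanged by a symmetry, and left the general case open. Ben-David, Pál and Simon [5] settled it for distributions with finite support. The survey [6, Section 3.1] states the equivalence for every distribution on $\mathbb R^m$. To our knowledge, it has been neither proved nor refuted in that generality.

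Rakhlin and Caponnetto [7] approach stability through the class $\mathcal H_K$ of loss functions. They prove that the empirical loss function is stable under a complete change of the data when the minimizer is unique, and under $o(\sqrt n)$ changes in general. To pass from loss functions to centers, they assume a density bounded from below. The present paper concerns what happens at this last step when there is no density. Two different optimal clusterings can then give every point the same loss. No sample separates them, and the contest is decided by how much each can be improved on the sample by a small adjustment.

We show that this contest can have a sure winner. For all $m,K\ge2$ we construct a bounded, countably supported distribution with two minimizers on which $K$-means is stable (Theorem 4.1). Thus the theorem of [5] does not extend even to two clusters on a countable subset of the plane. For bounded distributions, the equivalence does hold on the line, when hyperplanes have mass zero, and when the objective grows quadratically at its minimizers (Theorem 5.2).

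We go on to find what is true for *every* bounded distribution. With several minimizers, the expected distance between two independent clusterings, multiplied by $\sqrt n$, tends to infinity (Theorem 5.1). Shamir and Tishby [8] proposed comparing values of $K$ on this scale, assuming a unique minimizer and a regular density. Our result shows that bounded instability on their scale already forces uniqueness. We also prove that the probability of a visible disagreement is exponentially small if the minimizer is unique, and at least polynomial otherwise (Theorem 6.1). This gives a stability criterion that is equivalent to uniqueness. Boundedness is a real restriction, since with heavy tails even consistency can fail [9].

Several ingredients have precedents. Breaking a tie at second order by reweighting the distribution is the idea of [5]. The Gaussian argument of Proposition 5.1 is standard, in the spirit of [10, 11]. The preference for a flat minimizer has a Bayesian analogue in singular learning theory [12], and changing the measure to keep a process on one side is familiar from persistence problems [13].

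## 2 Preliminaries

Let $K\ge2$, and let $P$ be a probability measure on the ball of radius $R$ about the origin of $\mathbb R^m$, with at least $K$ points in its support. Let $P_n$ be the empirical measure of $n$ independent samples, and write $Pf=\int f\,dP$. Positive constants $c,C$ may depend on $P$, $K$ and other fixed objects, but never on $n$.

A *codebook* $G=(g_1,\dots,g_K)$ has the loss function
$$h_G(z)=\min_i|z-g_i|^2 .$$
The class $\mathcal H_K$ consists of these functions, with centers in the ball. The *cells* of $G$ assign each point to its nearest center, ties being broken by index. Let $\mathcal M$ be the set of minimizers of $Ph_G$, up to relabeling. Let $\hat A_n$ be any measurable choice of a minimizer of $P_nh_G$ with centers in the ball.

We use two distances. The distance between centers, $\|G-G'\|$, is the Euclidean distance in $\mathbb R^{mK}$ minimized over relabelings. The minimal matching distance, $d(G,G')$, is the $P$-mass of the points that $G$ and $G'$ label differently, also minimized over relabelings.

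**Definition 2.1.** *Let $\hat A_n'$ be an independent copy of $\hat A_n$. The* instability *and the* probability of disagreement *are*
$$I_n=\mathbb E\,d(\hat A_n,\hat A_n'),\qquad \pi_n(\delta)=\Pr\big(d(\hat A_n,\hat A_n')>\delta\big).$$
*We call $K$-means* stable *on $P$ if $I_n\to0$.*

We need three standard facts.

**(F1)** The set $\mathcal M$ is nonempty and compact. Each $A\in\mathcal M$ has $K$ distinct centers, its cells have positive mass, and each center is the centroid of its cell [14, Section 4]. In particular, $d(A,B)>0$ for distinct $A,B\in\mathcal M$. Likewise, each center of $\hat A_n$ whose cell contains a sample is the sample mean of that cell.

**(F2)** For every $\eta>0$, the codebook $\hat A_n$ is within $\eta$ of $\mathcal M$ with probability at least $1-Ce^{-cn}$. This follows from compactness, Hoeffding's inequality and the polynomial $L_\infty$ covering numbers of $\mathcal H_K$ [7, Lemma 3.1]. The same covering bound shows that $\mathcal H_K$ is Donsker.

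**(F3)** If $\mathcal F$ is a VC-subgraph class bounded by $M$, and $X_1,\dots,X_N$ are i.i.d. with any law $Q$, then
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\big(f(X_i)-Qf\big)\Big|\le CM\sqrt N,$$
where $C$ depends only on the VC index [15, Theorems 2.6.7 and 2.14.1]. By bounded differences, the supremum is at most $C_\gamma M\sqrt{N\log N}$ with probability at least $1-N^{-\gamma}$. By conditioning on the number of points, the first bound also holds for a Poisson process centered by its intensity, with $N$ the total intensity. We apply (F3) only to functions whose subgraphs are Boolean combinations of a bounded number of half-spaces in $\mathbb R^{m+1}$.

## 3 Local Expansion for $\mathcal H_K$

Fix $A=(a_1,\dots,a_K)\in\mathcal M$, with cells $V_i$ of mass $p_i$, and put $p_{\min}=\min_ip_i$. For $\theta\in\mathbb R^{mK}$ and $z\in V_i$, define
$$q_\theta(z)=|\theta_i|^2-2\langle\theta_i,z-a_i\rangle,\qquad r_\theta(z)=|z-a_i-\theta_i|^2-h_{A+\theta}(z).$$
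Then
$$f_\theta:=h_{A+\theta}-h_A=q_\theta-r_\theta .$$
The term $q_\theta$ is the effect of moving the centers, and $r_\theta\ge0$ is the saving from reassigning points. By (F1) and optimality,
$$Pr_\theta\le Pq_\theta=\sum_ip_i|\theta_i|^2. \tag{1}$$

The *margin* of $z\in V_i$ is $\mu(z)=\min_{j\ne i}|z-a_j|^2-|z-a_i|^2$. Put $\kappa=8R+2$. For $|\theta|\le1$, each squared distance changes by at most $\kappa|\theta|/2$. Hence $|f_\theta|$ and $r_\theta$ are at most $\kappa|\theta|$. Moreover, a point with $\mu(z)>\kappa|\theta|$ keeps its label, and $r_\theta$ vanishes there. On each cell, $-f_\theta$ and $r_\theta$ are maxima of $K$ affine functions. So (F3) applies to the bounded classes $\{f_\theta/|\theta|\}$ and $\{r_\theta/|\theta|\}$, where $0<|\theta|\le1$.

The following Lemma quantifies the known fact that the boundaries of optimal cells carry no mass.

**Lemma 3.1.** *For all $t\ge0$ we have $P(\mu\le t)\le Ct$, uniformly over $A\in\mathcal M$. Consequently, for every codebook $G$,*
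$$d(A,G)\le C\|A-G\|. \tag{2}$$

*Proof.* Fix $i\ne j$, and let $E=\{z\in V_i:|z-a_j|^2-|z-a_i|^2\le t\}$ have mass $w$. Assigning $E$ to $a_j$ raises the cost by at most $wt$. Moving $a_j$ to the centroid of $V_j\cup E$ then lowers it by
$$\frac{\big|\int_E(z-a_j)\,dP\big|^2}{p_j+w}\ge\frac{w^2|a_i-a_j|^2}{4},$$
because $\langle z-a_j,a_i-a_j\rangle\ge|a_i-a_j|^2/2$ on $V_i$. Optimality gives $w\le4t/|a_i-a_j|^2$. Sum over $i\neq j$, noting that $|a_i-a_j|$ is bounded below on the compact set $\mathcal M$. Finally, $d(A,A+\theta)\le P(\mu\le\kappa|\theta|)$ for $|\theta|\le1$, and $d\le1$ always. $\square$

Next we show that the points far from the boundaries already determine all linear relations.

**Lemma 3.2.** *Let $\Phi$ be a bounded measurable vector-valued function. There is $t_0\in(0,1]$ such that the* core *$\{\mu>t_0\}$ has positive mass, and every affine function of $\Phi$ that vanishes a.s. on the core vanishes a.s.*

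*Proof.* The affine functions of $\Phi$ that vanish a.s. on $\{\mu>t\}$ form a finite-dimensional space. These spaces decrease as $t\downarrow0$, so they are eventually constant. It remains to note that $P(\mu=0)=0$. $\square$

Each $q_\theta$ is a linear function of $\Phi_A(z)=\big(1_{V_i}(z),\,(z-a_i)1_{V_i}(z)\big)_{i\le K}$. Take the core for $\Phi_A$, on which $f_\theta=q_\theta$ whenever $\kappa|\theta|\le t_0$. Two seminorms on a finite-dimensional space are equivalent if they have the same kernel, so
$$\|q_\theta\|_{L_2(P)}\le C\|f_\theta\|_{L_2(P)}\qquad\text{when }\kappa|\theta|\le t_0. \tag{3}$$

**Definition 3.1.** *The distribution $P$ has a* pointwise tie *if $\mathcal M$ has at least two elements and $h_A=h_B$ $P$-a.s. for all $A,B\in\mathcal M$.*

**Lemma 3.3.** *Suppose $P$ has a pointwise tie. Then $\mathcal M$ is finite. Moreover, for distinct $A,B\in\mathcal M$ there are a cell $V$ of $A$ and a cell $W$ of $B$, with center $b$, such that*
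$$v:=\mathbb E\big[(Z-b)1_W(Z)\mid Z\in V\big]\ne0 .$$

*Proof.* If $A+\theta\in\mathcal M$ and $\kappa|\theta|\le t_0$, then (3) gives $q_\theta=0$ a.s., and so $\theta=0$ by (1). Thus every point of the compact set $\mathcal M$ is isolated.

Let $W_j$ be the cells of $B$. If the second claim fails, every piece $V_i\cap W_j$ of positive mass has centroid $b_j$. Then
$$Ph_A=Ph_B+\sum_{i,j}P(V_i\cap W_j)\,|a_i-b_j|^2,$$
which forces $A=B$. $\square$

Under a pointwise tie, the *gain* $\Gamma_n=n(P_nh_A-P_nh_{\hat A_n})$ is a.s. the same for all $A\in\mathcal M$. Moving $b$ to the sample mean of $W$ shows that
$$\Gamma_n\ge|T_n|^2/n,\qquad\text{where } T_n=nP_n\big[(z-b)1_W\big]. \tag{4}$$
Giving extra weight to $V$ therefore creates a gain near $B$, while leaving the centroids of $A$ where they are.

## 4 Stability with Two Minimizers

The simplest pointwise tie is the starting point of our construction.

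**Example 1.** *Let $K=2$ and let $P$ be uniform on the four points $(\pm1,\pm1)$. The minimizers are $A=\{\pm e_1\}$ and $B=\{\pm e_2\}$, and both give every point loss $1$. By symmetry, $K$-means is unstable.*

We will add light atoms near the boundaries, keeping the tie. Moving a mass $u$ across a boundary has a cost, and recentering saves an amount of order $u^2$. We make the two nearly cancel at a sequence of scales that alternate between the left and the right. Then $A$ has cheap competitors in both directions. The boundary of $B$ sees a mixture of the two sequences, and no cancellation occurs there.

**Theorem 4.1.** *Let $m\ge2$, $K\ge2$ and $0<\alpha\le1$, and put $\beta=(m-1)\alpha/(4+2\alpha)$. There is a distribution with bounded countable support in $\mathbb R^m$ that has exactly two minimizers $A$ and $B$, and for which*
$$\Pr\big(\|\hat A_n-A\|>\delta\big)\le C_\delta(\log n)^{m-1}n^{-\beta}\qquad\text{for every }\delta>0,$$
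$$\mathbb E\|\hat A_n-A\|\le Cn^{-1/(2+2\alpha)}+C(\log n)^{m-1}n^{-\beta},$$
*for all $n\ge2$. Bounds of the same form hold for $\pi_n(\delta)$ and $I_n$, respectively. In particular, $K$-means is stable.*

We first construct the distribution for $K=2$. Put $D=m-1$, and write $z=(x,x',y)$ with $y\in\mathbb R^{D-1}$. Choose $y_1,\dots,y_D$ so that the vectors $\psi_\ell=(1,y_\ell)$ are orthogonal, $|\psi_\ell|^2=D$ and $\sum_\ell y_\ell=0$. For this, take the rows of an orthogonal matrix with first column $D^{-1/2}(1,\dots,1)$, multiplied by $\sqrt D$. In the plane, $y$ is absent and $\psi_1=1$. Define
$$\Lambda(u)=Du^2+u^{2+\alpha},\qquad u_j=2^{-j},\qquad \tau_j=\frac{\Lambda(u_j)-\Lambda(u_{j+2})}{u_j-u_{j+2}} .$$
By convexity, $\tau_j$ is strictly decreasing and $\tau_j=O(u_j)$. Let $J$ be a large integer. The distribution $P$ consists of the following atoms.

- For each $j\ge J$ and $\ell\le D$, there are two *light* atoms of type $\ell$ at $((-1)^j\tau_j,\pm\tau_j,y_\ell)$, each of mass $(u_j-u_{j+2})/2$.
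- For each sign $s$, there are two *heavy* atoms of equal mass at $(sx_s,\pm x_s,0)$. Their mass and the number $x_s>0$ are fixed by requiring $P(sx>0)=1/2$ and $P(|x|1_{\{sx>0\}})=1/2$.

As $J\to\infty$, the heavy atoms and their masses approach those of Example 1, and the support stays bounded. The mean of $P$ is zero. The codebooks $A=\{\pm e_1\}$ and $B=\{\pm e_2\}$ are the centroids of their cells. Since $|x|=|x'|$ on the support, $h_A=h_B$ there.

**Lemma 4.1.** *If $J$ is large enough, then $\mathcal M=\{A,B\}$, and there are $c,\eta>0$ such that for $|\theta|\le\eta$,*
$$Ph_{A+\theta}-Ph_A\ge c|\theta|^{2+\alpha},\qquad Ph_{B+\theta}-Ph_B\ge c|\theta|^2 .$$

*Proof.* Let $S$ be a set of atoms of mass $p\in(0,1)$. The partition $(S,S^c)$, with its centroids as centers, has cost $P|z|^2-\Psi(S)$, where
$$\Psi(S)=\frac{|P(z1_S)|^2}{p(1-p)} .$$
The sets $S_A=\{x>0\}$ and $S_B=\{x'>0\}$ have $\Psi=1$.

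The following limits hold uniformly in $S$ as $J\to\infty$. If $S$ contains one or three heavy atoms, then $\Psi(S)\to2/3$. If it contains two opposite ones, then $\Psi(S)\to0$. If it contains none, then $\Psi(S)\le p\sup|z|^2/(1-p)\to0$, and the case of four follows by complementation. So we may assume that $S$ is obtained from $S_A$ or $S_B$ by moving light atoms.

Let $w_\ell^+$ and $w_\ell^-$ be the masses of type $\ell$ that are removed and added, and let $w$ be the largest of these numbers. Let $\sigma$ be the integral of $|x|$ over the moved atoms. One of the first two coordinates of $P(z1_S)$ equals $1/2-\sigma$, and the other is at most $\sigma$ in absolute value. Also,
$$\big(p-\tfrac12,\;P(y1_S)\big)=-\sum_\ell(w_\ell^+-w_\ell^-)\psi_\ell .$$
This vector has squared norm $\Delta=D\sum_\ell(w_\ell^+-w_\ell^-)^2$. Since $p(1-p)=\frac14-(p-\frac12)^2$, we obtain
$$\sigma-2\sigma^2-\Delta\;\le\;p(1-p)\big(1-\Psi(S)\big)\;\le\;\sigma-\Delta. \tag{5}$$
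Put $\Delta'=D\sum_\ell\big((w_\ell^+)^2+(w_\ell^-)^2\big)$, so that $\Delta\le\Delta'$ and $w^2\le\Delta'\le2D^2w^2$. For large $J$ we have $\sigma\le1/4$, and on this range $\sigma-2\sigma^2$ is increasing.

To bound $\sigma$ from below, fix a type and a parity of $j$. The atoms with indices $j,j+2,\dots$ have mass $u_j$ and contribute $\Lambda(u_j)$ to $\sigma$. Atoms with larger indices are cheaper per unit mass. Hence any subset of mass $u$ contributes at least the piecewise linear interpolation of $\Lambda$ between the nodes $u_j$ of that parity. This is at least $\Lambda(u)$. It is also at least $D\varphi_0(u)$ for even $j$ and $D\varphi_1(u)$ for odd $j$, where $\varphi_0$ and $\varphi_1$ interpolate $u^2$ linearly between the nodes $4^k$ and $2\cdot4^k$ respectively, $k\in\mathbb Z$.

Suppose we start from $S_A$. The removed atoms have even indices and the added atoms have odd ones. So $\sigma\ge\Delta'+w^{2+\alpha}$, and for large $J$,
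$$1-\Psi(S)\ge w^{2+\alpha}-O(w^4)\ge w^{2+\alpha}/2 .$$

Suppose we start from $S_B$. There is an absolute constant $c_0>0$ such that
$$\varphi_0(u)+\varphi_1(u')\ge(1+c_0)(u+u')^2/2\qquad(u,u'\ge0).$$
Indeed, away from the origin the ratio of the left side to $(u+u')^2/2$ is continuous and invariant under scaling by $4$. It exceeds $1$, because equality would require $u=u'$ to be a node of both interpolations. Compactness of $\{1\le u+u'\le4\}$ gives $c_0$.

Now split $w_\ell^+=u+u'$ according to the parity of the index. The removed atoms all have $x'>0$, so adding their mirror images doubles both mass and contribution. They therefore contribute at least
$$\tfrac D2\big(\varphi_0(2u)+\varphi_1(2u')\big)\ge(1+c_0)D(w_\ell^+)^2 .$$
The same holds for $w_\ell^-$. Thus $\sigma\ge(1+c_0)\Delta'$, and for large $J$,
$$1-\Psi(S)\ge c_0\Delta'-O(\Delta'^2)\ge c_0w^2/2 .$$

This proves that $\mathcal M=\{A,B\}$. Finally, for small $\theta$ the cells of $A+\theta$ differ from those of $A$ only in light atoms, and their centroids are within $Cw$ of $A$. Hence
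$$Ph_{A+\theta}-Ph_A\ge\tfrac12w^{2+\alpha}+c\,(|\theta|-Cw)_+^2\ge c'|\theta|^{2+\alpha}.$$
The same argument at $B$ gives the exponent $2$. $\square$

*Proof of Theorem 4.1.* Let $K=2$. We bound the gain from above when $\hat A_n$ is near $B$, and from below by using the competitors of $A$.

By Lemma 4.1 and (F3), with probability at least $1-n^{-D}$, all $|\theta|\le\eta$ satisfy
$$nP_n(h_{B+\theta}-h_B)\ge cn|\theta|^2-C|\theta|\sqrt{n\log n}\ge-C'\log n .$$
On this event,
$$\|\hat A_n-B\|\le\eta\quad\Longrightarrow\quad\Gamma_n\le C'\log n. \tag{6}$$

Fix $j\ge J$ and $\ell$, and write $u=u_j$. In the partition of $A$, move all atoms of type $\ell$ with indices $j,j+2,\dots$ to the other side. Let $F(z)$ be the squared distance from $z$ to the centroid of its new part, minus $h_A(z)$. Then $\Gamma_n\ge-nP_nF$. Here $\sigma=\Lambda(u)$ and $\Delta=Du^2$, so (5) gives $PF\le5u^{2+\alpha}$.

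The moved atoms lie within $O(u)$ of $o=(0,0,y_\ell)$. Hence the centroid $se_1$ of the side $s=\pm1$ is displaced by $-2u(-1)^js\,(o-se_1)+O(u^2)$. It follows that
$$F(z)=4u(-1)^j\langle\psi_\ell,\zeta(z)\rangle+\tilde F(z),\qquad \zeta(z)=\operatorname{sign}(x)\,(1-|x|,\;y)\in\mathbb R^D,$$
where $\tilde F=O(u^2)$ on the unmoved atoms and $\tilde F=O(u)$ on the moved ones. Since $P\zeta=0$, we have $P\tilde F\le5u^{2+\alpha}$. Also $P\tilde F^2=O(u^3)$.

Put $u_*=(\log n/n)^{1/(2+\alpha)}$. For large $n$ and each parity, choose $j$ with $u_*/4\le u_j\le u_*$. By Bernstein's inequality, with probability at least $1-n^{-D}$ all $2D$ resulting functions satisfy
$$nP_n\tilde F\le5nu_*^{2+\alpha}+C\sqrt{nu_*^3\log n}+Cu_*\log n\le C'\log n .$$
Some $\ell$ has $|\langle\psi_\ell,nP_n\zeta\rangle|\ge|nP_n\zeta|$, and we may choose the parity that makes the linear term negative. Therefore
$$\Gamma_n\ge u_*|nP_n\zeta|-C'\log n. \tag{7}$$

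The covariance of $\zeta$ is nonsingular. Indeed, if $\lambda_0(1-\tau_j)+\langle\lambda,y_\ell\rangle=0$ for all $j$ and $\ell$, then varying $j$ gives $\lambda_0=0$, and varying $\ell$ gives $\lambda=0$. Esseen's inequality [16] states that a sum of $n$ i.i.d. vectors in $\mathbb R^D$, not concentrated on a hyperplane, lies in a given ball of radius $\rho\ge1$ with probability at most $C(\rho/\sqrt n)^D$. Combining this with (6) and (7),
$$\Pr\big(\|\hat A_n-B\|\le\eta\big)\le2n^{-D}+C\Big(\frac{\log n}{u_*\sqrt n}\Big)^D\le C'(\log n)^Dn^{-\beta}.$$
Together with (F2), this is the first bound.

If $\hat A_n=A+\theta$ with $|\theta|\le\eta$, then Lemma 4.1 and (F3) give
$$c|\theta|^{2+\alpha}\le Pf_\theta\le(P-P_n)f_\theta\le|\theta|X_n/\sqrt n,\qquad\text{where }\mathbb EX_n\le C.$$
Jensen's inequality yields the second bound. The bounds on $\pi_n(\delta)$ and $I_n$ follow from (2).

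For $K>2$, give the distribution above total mass $1/2$, and divide the remaining mass equally among $K-2$ atoms, far from it and from each other. This creates $K-1$ groups. Consider any probability measure on these points that gives each group mass at least $1/(4K)$ and charges at least two points of the first group. Its optimal cost is bounded independently of the separation, so every group has a center within a bounded distance. If the separation is large, no center serves two groups. A second center is useless on an atom and strictly helps the first group. So every minimizer consists of the $K-2$ atoms and a 2-means minimizer for the first group.

This applies to the new distribution, and to its empirical measure with probability at least $1-Ce^{-cn}$. Given their number, the samples in the first group are i.i.d., and the bounds above hold for every choice of empirical minimizer. The Theorem follows. $\square$

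We remark that [6] computes the matching distance on the pooled samples. By (F3), this changes $I_n$ by $O(n^{-1/2})$, so the example refutes that version of the equivalence too. Also, since $\hat A_n\to A$ in probability, the clusterings of two i.i.d. samples merge however the samples are coupled. There is no transition at $\sqrt n$ changes, although there are two optimal clusterings.

## 5 Geometry of the Minimizers and Instability

We now return to an arbitrary bounded $P$ with several minimizers. If their loss functions differ, the central limit theorem is enough.

**Proposition 5.1.** *If $P(h_A\ne h_B)>0$ for some $A,B\in\mathcal M$, then $\liminf_n\pi_n(\delta)>0$ for some $\delta>0$.*

*Proof.* Put $\phi=h_A-h_B$ and $\ell(G)=P(\phi h_G)/P\phi^2$. Then $P\phi=0$, the function $\ell$ is continuous, and $\ell(A)-\ell(B)=1$. Let $\nu_n=\sqrt n(P_n-P)$. By the Donsker property, $\nu_n\phi$ and the process $G\mapsto\nu_nh_G-\ell(G)\nu_n\phi$ converge jointly to a nondegenerate normal variable and a bounded Gaussian process. The limits are uncorrelated, hence independent. So for some $L$, both events
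$$E_n^\pm=\Big\{\pm\nu_n\phi>6L,\quad\sup_G|\nu_nh_G-\ell(G)\nu_n\phi|<L\Big\}$$
have probability bounded away from zero for large $n$.

For every $G\in\mathcal M$ we have $\nu_nh_{\hat A_n}\le\nu_nh_G$. On either event this gives $(\ell(\hat A_n)-\ell(G))\,\nu_n\phi\le2L$. Taking $G=B$ shows that $\ell(\hat A_n)\le\ell(B)+1/3$ on $E_n^+$. Taking $G=A$ shows that $\ell(\hat A_n)\ge\ell(B)+2/3$ on $E_n^-$.

The compact sets $\mathcal M\cap\{\ell\le\ell(B)+0.4\}$ and $\mathcal M\cap\{\ell\ge\ell(B)+0.6\}$ are at positive $d$-distance, by (F1) and (2). By (F2), $\hat A_n$ is close to the first on $E_n^+$ and to the second on $E_n^-$, apart from an event of vanishing probability. The claim follows from the independence of the two samples. $\square$

Under a pointwise tie, one minimizer may win, but the empirical centers cannot settle down at the parametric rate.

**Proposition 5.2.** *Suppose $P$ has a pointwise tie. There are no deterministic codebooks $G_n$ such that $\|\hat A_n-G_n\|=O_P(n^{-1/2})$ along a subsequence.*

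*Proof.* Suppose there are. Passing to a further subsequence, we have $G_n=A+\theta_n$ with $A\in\mathcal M$ and $\theta_n\to0$.

*The gain is tight.* The centers of $\hat A_n$ are the sample means of their cells. Keeping these cells and using the centers of $G_n$ shows that
$$0\le nP_n(h_{G_n}-h_{\hat A_n})\le n\|G_n-\hat A_n\|^2=O_P(1).$$
The middle term equals $Y_n+\Gamma_n$, where $Y_n=nP_nf_{\theta_n}$. Since $\Gamma_n\ge0$, the sum $Y_n$ is bounded above in probability. It has nonnegative mean and uniformly bounded i.i.d. terms. If its variance were unbounded, the central limit theorem would give a contradiction. So its variance is bounded, and then so is its mean, by Chebyshev's inequality. Thus $\Gamma_n=O_P(1)$, and both $Pf_{\theta_n}$ and $Pf_{\theta_n}^2$ are $O(1/n)$.

*The minimizer is close to $A$.* By (3), $\|r_{\theta_n}\|_{L_2(P)}=O(n^{-1/2})$. By Lemma 3.1, $r_{\theta_n}$ vanishes outside a set of mass $C|\theta_n|$. The Cauchy–Schwarz inequality gives
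$$p_{\min}|\theta_n|^2\le Pq_{\theta_n}=Pf_{\theta_n}+Pr_{\theta_n}\le C/n+C\sqrt{|\theta_n|/n},$$
so $|\theta_n|=O(n^{-1/3})$. Put $s_n=n^{-0.3}$. With probability tending to one, $\hat A_n$ belongs to $U_n=\{A+\theta:|\theta|\le s_n\}$.

*Reweighting does not change the gain.* Choose $B\ne A$ in $\mathcal M$, and take $V,W,b,v$ from Lemma 3.3. Fix $L>0$. Replace each sample, independently with probability $L/\sqrt n$, by a draw from $P(\cdot\mid V)$. The likelihood ratio of the new sample with respect to the old one has second moment at most $\exp(L^2/p_{\min})$. Hence the new empirical minimizer also belongs to $U_n$ with probability tending to one.

There are $O_P(\sqrt n)$ replacements. By (1), the mean of $f_\theta$ is $O(|\theta|^2)$ under both $P$ and $P(\cdot\mid V)$. Applying (F3) to the removed points and to the added points, we see that $nP_nf_\theta$ changes by
$$O_P\big(\sqrt n\,s_n^2+n^{1/4}s_n\big)=o_P(1),$$
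uniformly over $|\theta|\le s_n$. So the new gain is $\Gamma_n+o_P(1)$.

For the new sample, however, $T_n/\sqrt n$ has mean $Lv$ and total variance at most $4R^2$. By (4), the new gain is at least $(L|v|-4R)_+^2$ with probability at least $3/4$. As $\Gamma_n$ is tight and does not depend on $L$, this is impossible for large $L$. $\square$

**Theorem 5.1.** *If $P$ has bounded support and more than one minimizer, then $\sqrt n\,I_n\to\infty$.*

*Proof.* Suppose $\sqrt nI_n$ is bounded along a subsequence. By Proposition 5.1, $P$ has a pointwise tie.

Near $\mathcal M$, all cells have mass bounded below. By (F1) and (F3), the centers of $\hat A_n$ are therefore within $O_P(n^{-1/2})$ of the $P$-centroids of their cells. For $G,G'$ near $\mathcal M$, the $P$-centroids of matched cells differ by at most $Cd(G,G')$. Hence $\|\hat A_n-\hat A_n'\|=O_P(n^{-1/2})$ along the subsequence.

By Fubini's theorem, there are $L_0$ and deterministic $G_n$ with $\Pr(\|\hat A_n'-G_n\|\le L_0/\sqrt n)\ge1/2$. By independence, for every $L$,
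$$\Pr\big(\|\hat A_n-G_n\|>(L+L_0)/\sqrt n\big)\le2\Pr\big(\|\hat A_n-\hat A_n'\|>L/\sqrt n\big).$$
This contradicts Proposition 5.2. $\square$

The exponent $1/2$ cannot be lowered. Given $\varepsilon>0$, Theorem 4.1 with small $\alpha$ and large $m$ provides two minimizers and $I_n=O(n^{-1/2+\varepsilon})$.

The two Propositions also show where the accepted equivalence is valid.

**Theorem 5.2.** *Let $P$ have bounded support and more than one minimizer. Then $\liminf_nI_n>0$ in each of the following cases:*

1. *every hyperplane has mass zero;*
2. *$m=1$;*
3. *each $A\in\mathcal M$ satisfies $Pf_\theta\ge c|\theta|^2$ for small $\theta$, as it does when the support is finite.*

*Proof.* By Proposition 5.1, we may assume a pointwise tie. Let $A\neq B$ be minimizers, with cells $V_i$ and $W_j$.

1. Some $a_i$ is not a center of $B$. Almost every point of $V_i$ is then equidistant from $a_i$ and some $b_j$. So a finite union of hyperplanes has positive mass, a contradiction.

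2. List the centers in increasing order, and suppose that the first $i-1$ centers and cells agree, up to null sets. Suppose $a_i<b_i$. Since $a_i$ is a centroid, $V_i\cap(-\infty,a_i]$ has positive mass, and $h_A<h_B$ a.s. on this set. This is impossible, and by symmetry $a_i=b_i$. The cells $V_i$ and $W_i$ are now nested intervals with the same centroid, and their difference lies strictly to the right of that centroid. So they agree up to a null set. By induction $A=B$, a contradiction.

3. Suppose $I_n\to0$ along a subsequence. Since $\mathcal M$ is finite, (F2) and (2) show that $\hat A_n$ converges in probability to a single $A\in\mathcal M$ along a further subsequence. Writing $\hat A_n=A+\theta$, we get from (F3) that $c|\theta|^2\le(P-P_n)f_\theta\le|\theta|\,O_P(n^{-1/2})$. This contradicts Proposition 5.2. If the support is finite, all its points have positive margin, so $r_\theta=0$ a.s. for small $\theta$ and the growth is quadratic. $\square$

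The third case contains the theorem of [5]. Together with Theorem 4.1, the second shows that, for each $K\ge2$, stability is equivalent to uniqueness for all bounded distributions on $\mathbb R^m$ exactly when $m=1$.

## 6 Probability of Disagreement

In Theorem 4.1 the loser wins with polynomially small probability. We now prove that no minimizer can be more dominant than that. We will steer the sample in two ways: points near the boundaries are thinned, to remove all cheap competitors of $A$, and points in the core are used to restore the centroids of $A$. The second step needs a crude local limit estimate.

**Lemma 6.1.** *Let $\xi_1,\xi_2,\dots$ be bounded, centered, i.i.d. vectors, and let $H$ be the range of their covariance. For every $L>0$ there are $\rho$ and $\gamma$ such that*
$$\Pr\big(|\xi_1+\dots+\xi_N-x|\le\rho\big)\ge N^{-\gamma}$$
*for all $N\ge1$ and all $x\in H$ with $|x|\le L\sqrt N$.*

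*Proof.* Apply the central limit theorem to the balls of radius $L/4$ around a finite $L/4$-net of $\{x\in H:|x|\le L\}$. This gives $N_0\ge2$ and $c>0$ such that, for all $N\ge N_0$ and all admissible $x$,
$$\Pr\Big(|\xi_1+\dots+\xi_{\lceil N/2\rceil}-x|\le L\sqrt{\lfloor N/2\rfloor}\Big)\ge c .$$
On this event, the remaining $\lfloor N/2\rfloor$ terms face an admissible target. After at most $\log_2N$ repetitions, fewer than $N_0$ terms remain, and the final error is at most $L\sqrt{N_0}+N_0\sup|\xi_1|$. The probability of success is at least $c^{\log_2N}$. $\square$

**Proposition 6.1.** *Suppose $P$ has a pointwise tie. For every $A\in\mathcal M$ there are $\eta,\gamma>0$ such that $\Pr(\|\hat A_n-A\|>\eta)\ge n^{-\gamma}$ for all large $n$.*

*Proof.* Choose $B\ne A$ in $\mathcal M$, and take $V,W,b,v$ from Lemma 3.3. Let $\Phi=(\Phi_A,(z-b)1_W)$. The coordinates of $nP_n\Phi$ are the cell counts $N_i$, the sums $S_i=nP_n[(z-a_i)1_{V_i}]$, and $T_n$.

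Take $t_0$ from Lemma 3.2, and put $\eta=t_0/\kappa$. Then $r_\theta$ vanishes on the core for $|\theta|\le\eta$. The covariance of $\Phi(Z)$ has the same range $H$ with or without conditioning on the core. The vector
$$e=\mathbb E[\Phi(Z)\mid Z\in V]-P\Phi$$
belongs to $H$. Its count coordinates are at most $1$ in absolute value, its $S$-coordinates vanish, and its $T$-coordinate is $v$.

*Thinning the boundary.* Let $t_k=2^{-k}t_0$, and let $k_*$ be the largest integer with $t_{k_*}\ge n^{-1/2}$. Divide the complement of the core into the layers
$$L_k=\{t_{k+1}<\mu\le t_k\}\quad(0\le k<k_*),\qquad L_{k_*}=\{\mu\le t_{k_*}\}.$$
By Lemma 3.1, $P(L_k)\le Ct_k$. Put $\varepsilon_k=\lambda/\sqrt{nt_k}$, where the constant $\lambda$ will be chosen below. For large $n$, all $\varepsilon_k$ are less than $1$.

Let $\Pi$ be a Poisson process with intensity $nP$. Let $E_k$ be the event that
$$\sum_{z\in\Pi\cap L_k}r_\theta(z)\le(1-\varepsilon_k)\,nP(r_\theta1_{L_k})+C_1|\theta|\sqrt{nt_k}\qquad\text{for all }|\theta|\le\eta, \tag{8}$$
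$$\Big|\sum_{z\in\Pi\cap L_k}\Phi(z)-(1-\varepsilon_k)\,nP(\Phi1_{L_k})\Big|\le C_1\sqrt{nt_k}. \tag{9}$$
Under the thinned intensity $(1-\varepsilon_k)nP$ on $L_k$, this event has probability at least $1/2$, by (F3) and Markov's inequality. Here $C_1$ does not depend on $\lambda$, $k$ or $n$.

The likelihood ratio of the thinned process with respect to the original one has second moment $\exp(\varepsilon_k^2nP(L_k))\le e^{C\lambda^2}$. By the Cauchy–Schwarz inequality, $\Pr(E_k)\ge e^{-C\lambda^2}/4$ under the original intensity. The $O(\log n)$ events $E_k$ are independent, so all of them hold with probability at least $n^{-\gamma_1}$ for some $\gamma_1$.

*Steering the core.* Condition on a configuration outside the core for which all $E_k$ hold. Both $\sum_k\sqrt{nt_k}$ and $\sum_k\varepsilon_knt_k$ are $O(\sqrt n)$. By (9), the sum of $\Phi$ over this configuration is within $O(\sqrt n)$ of $nP(\Phi1_{\{\mu\le t_0\}})$.

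In particular, the number $n'$ of core points needed to make a total of $n$ is within $O(\sqrt n)$ of its Poisson mean. So the core contains exactly $n'$ points with probability at least $c/\sqrt n$, and given this they are i.i.d. For the total sum of $\Phi$ to equal $nP\Phi+\sqrt n\,e$, their centered sum would have to be
$$x=\sqrt n\,e-\sum_{z\in\Pi,\ \mu(z)\le t_0}\big(\Phi(z)-P\Phi\big)-n'\big(\mathbb E[\Phi\mid\text{core}]-P\Phi\big).$$
This vector lies in $H$ a.s. and has norm $O(\sqrt n)$, so Lemma 6.1 applies.

An i.i.d. sample is $\Pi$ conditioned to have $n$ points. We conclude that, for some constants $\rho$ and $\gamma$, with probability at least $n^{-\gamma}$ the i.i.d. sample satisfies (8) for all $k$, together with
$$N_i\ge np_i-2\sqrt n,\qquad|(S_1,\dots,S_K)|\le\rho,\qquad|T_n|\ge\sqrt n|v|-\rho. \tag{10}$$

*No gain near $A$.* Fix such a sample, and let $s=|\theta|\le\eta$. By (10),
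$$nP_nq_\theta\ge nPq_\theta-2\sqrt n\,s^2-2\rho s. \tag{11}$$

First suppose that $2\kappa s>t_{k_*}$. The function $r_\theta$ vanishes on the layers with $t_k>2\kappa s$. On the other layers, $\varepsilon_k\ge\varepsilon:=\lambda/\sqrt{2\kappa ns}$, and $\varepsilon<1$. Summing (8) over these layers and using (1), we get
$$nP_nr_\theta\le(1-\varepsilon)\,nPq_\theta+C_2\sqrt n\,s^{3/2},$$
where $C_2$ does not depend on $\lambda$. Subtracting this from (11),
$$nP_nf_\theta\ge\Big(\frac{\lambda p_{\min}}{\sqrt{2\kappa}}-C_2\Big)\sqrt n\,s^{3/2}-2\sqrt n\,s^2-2\rho s .$$
Choose $\lambda$ so that the bracket equals $3$. Since $s\le1$ and $ns\ge\sqrt n/(2\kappa)$, the right side is nonnegative for large $n$.

Now suppose that $2\kappa s\le t_{k_*}$, so that $s=O(n^{-1/2})$. Only the last layer contributes to $r_\theta$. By (1), (8) and (11),
$$nP_nf_\theta\ge-C_1s\sqrt{nt_{k_*}}-2\sqrt n\,s^2-2\rho s\ge-Cn^{-1/4}.$$

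Thus no codebook within $\eta$ of $A$ gains more than $Cn^{-1/4}$. But (4) and (10) give $\Gamma_n\ge|v|^2/2$ for large $n$. Hence $\|\hat A_n-A\|>\eta$. $\square$

We arrive at a characterization of uniqueness that needs no regularity.

**Theorem 6.1.** *Let $P$ have bounded support with at least $K$ points.*

1. *If the minimizer is unique, then for every $\delta>0$ there are $c,C$ with $\pi_n(\delta)\le Ce^{-cn}$.*
2. *Otherwise, there are $\delta,\gamma>0$ with $\pi_n(\delta)\ge n^{-\gamma}$ for all large $n$.*

*Hence the minimizer is unique if and only if, for every $\delta>0$, $\pi_n(\delta)$ decays faster than every power of $n$.*

*Proof.* The first part follows from (F2) and (2). For the second, by Proposition 5.1 we may assume a pointwise tie, so that $\mathcal M$ is finite. By (2), we can choose $\eta,\delta>0$ so that codebooks within $\eta$ of different minimizers are at $d$-distance more than $\delta$. We take $\eta$ small enough for Proposition 6.1 to apply to every minimizer, with a common exponent $\gamma_0$.

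For large $n$, (F2) gives some $A\in\mathcal M$ with $\Pr(\|\hat A_n-A\|\le\eta)\ge1/(2|\mathcal M|)$. By Proposition 6.1 and (F2), $\hat A_n'$ is within $\eta$ of another minimizer with probability at least $n^{-\gamma_0}-Ce^{-cn}$. Multiplying these probabilities proves the claim. $\square$

No single $\gamma$ works in all dimensions, since $\beta\to\infty$ with $m$ in Theorem 4.1. Nevertheless, the gap between polynomial and exponential decay is wide enough to be seen in one data set, if the average disagreement is replaced by the largest one.

**Corollary 6.1.** *Let $P$ be as in Theorem 6.1. From $N$ samples, form $\lfloor N/2n\rfloor$ disjoint pairs of blocks of size $n=\lceil\log^2N\rceil$, and cluster each block. Let $X_N$ be the largest distance $\|\cdot\|$ between the two codebooks of a pair. Then $X_N\to0$ a.s. if the minimizer is unique, and $\liminf_NX_N>0$ a.s. otherwise.*

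*Proof.* In the first case, (F2) gives $\Pr(X_N>\delta)\le CNe^{-c\log^2N}$ for every $\delta>0$. In the second, Theorem 6.1, (F2) and (2) give $\delta',\gamma'>0$ such that each pair is more than $\delta'$ apart with probability at least $n^{-\gamma'}$. So $\Pr(X_N\le\delta')\le(1-n^{-\gamma'})^{\lfloor N/2n\rfloor}$. Both bounds are summable in $N$, and the Borel–Cantelli lemma applies. $\square$

## 7 Conclusions

We showed that stability of $K$-means does not imply uniqueness of the optimal clustering, in any dimension above one and for any $K\ge2$. For bounded distributions, the failure requires minimizers that give almost every point the same loss, one of which is degenerate. What does certify uniqueness, for every bounded distribution, is sufficiently fast stability: either an instability of order $n^{-1/2}$, or a probability of disagreement below every power of $n$. The second condition is also necessary.

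These results concern exact minimizers, and say nothing about the local minima found by Lloyd's algorithm. We have not determined the best exponents in a fixed dimension, nor described exactly which degenerate ties are stable. For the choice of $K$, the results identify what stability can guarantee: that the optimal clustering into $K$ groups is well defined.

**References**

[1] A. Ben-Hur, A. Elisseeff, and I. Guyon. A stability based method for discovering structure in clustered data. In *Pacific Symposium on Biocomputing*, pages 6–17, 2002.

[2] T. Lange, V. Roth, M. Braun, and J. Buhmann. Stability-based validation of clustering solutions. *Neural Computation*, 16:1299–1323, 2004.

[3] D. Pollard. Strong consistency of $k$-means clustering. *Annals of Statistics*, 9:135–140, 1981.

[4] S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. In *COLT*, 2006.

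[5] S. Ben-David, D. Pál, and H. U. Simon. Stability of $k$-means clustering. In *COLT*, 2007.

[6] U. von Luxburg. Clustering stability: an overview. *Foundations and Trends in Machine Learning*, 2:235–274, 2010. arXiv:1007.1075.

[7] A. Rakhlin and A. Caponnetto. Stability of $K$-means clustering. In *NIPS*, 2006.

[8] O. Shamir and N. Tishby. Model selection and stability in $k$-means clustering. In *COLT*, 2008.

[9] M. Blanchard, A. Q. Jaffe, and N. Zhivotovskiy. Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226, 2025.

[10] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.

[11] A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7:2565–2583, 2006.

[12] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.

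[13] F. Aurzada and T. Simon. Persistence probabilities and exponents. In *Lévy Matters V*. Springer, 2015.

[14] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[16] C. G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9:290–308, 1968.
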